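# Minimum-cost digraph edge-connectivity augmentation for bounded increment and bounded tropical rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows how to raise the edge-connectivity of a digraph by $k$ at minimum cost, in polynomial time, when both $k$ and the tropical rank of the cost matrix are bounded by constants. The initial connectivity and the number of new edges are unrestricted. Parallel edges are allowed, and an infinite cost forbids an edge. Rank one corresponds to Frank's vertex costs, while the bipartite incrementation problem of Gabow and Jordán is a unit-cost problem of rank two. The algorithm extends to covering crossing supermodular functions that are bounded above by $k$ and given by a suitable oracle. It rests on two proximity theorems that tie an optimum solution to weighted matroid intersection. We also prove a converse. For any hereditary class of restrictions on the new edges that has unbounded tropical rank, making a digraph strongly connected at minimum vertex cost is NP-hard.

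## 1 Introduction

An instance of the *minimum-cost augmentation problem* consists of a digraph $D$ on vertex set $V$, an increment $k$, and a cost $c(uv)\in\mathbb Q_{\ge0}\cup\{\infty\}$ for each ordered pair of vertices. The task is to find a cheapest multiset of new edges that raises the edge-connectivity of $D$ by at least $k$.

The problem is NP-hard even when the goal is strong connectivity [6]. Frank [7] solved it for *vertex costs*, where $c(uv)=a(u)+b(v)$. Gabow and Jordán [12] solved it for $k=1$ when edges across a given bipartition cost 1 and all other edges are forbidden. Their problem models the reinforcement of a square grid framework by cables [11], and they expected related problems to behave similarly. This raises the question of which costs and restrictions keep augmentation tractable.

For fixed $k$ our answer is a single parameter. An *assignment* in a square matrix selects one entry from each row and each column. The matrix is *nonsingular* if its cheapest assignment is finite and unique. The *tropical rank* of a matrix, here simply its *rank*, is the largest order of a nonsingular submatrix [4]. Vertex costs have rank one. Requiring each edge to join different blocks of a partition, with any number of blocks, gives rank at most two. Letting each edge be bought from any of $d$ suppliers, each with its own vertex costs, gives rank at most $d$. Sums and minima of boundedly many such matrices again have bounded rank.

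Our main result, Theorem 7.1, is that **the minimum-cost augmentation problem is polynomial for fixed increment $k$ and fixed rank $d$.** We prove it for crossing supermodular functions bounded by $k$, which include the crossing families of [12]. Theorem 6.3 gives the converse: with vertex costs, a hereditary class of restrictions is tractable exactly when its rank is bounded, unless P = NP. Gabow and Jordán show that their optimum is within one of a natural lower bound. Corollary 6.1 gives a counterpart for every fixed $d$ and $k$, with a constant number of edges in place of one.

To our knowledge no polynomial algorithm has been published even for vertex costs with a bipartition and $k=1$. For unit costs, [13] approximates bipartite augmentation with additive error at most the target connectivity, and [1] solves the undirected problem with partition constraints. For general costs, strong connectivity augmentation is fixed-parameter tractable in the number of new edges [14, 15], a number that is unbounded here.

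Our theorem does not replace [7], which allows any increment, or the fast algorithm and min-max formula of [12]. Its exponent comes from Ramsey's theorem and is very large. We do not settle the case where $k$ is part of the input.

Three earlier ideas enter the proof. The first is splitting off, in Frank's abstract form [8] of Mader's theorem [16]. The second comes from Barvinok et al. [2], who solve the traveling salesman problem when all edges pass through a fixed number of given "tunnels," by guessing a small set of edges that connects the tunnels. Bounded tropical rank does not give a bounded number of tunnels [4], so we find local substitutes, called hubs. The third is the removal of auxiliary edges one at a time, in the manner of iterative compression [17].

Section 2 presents a relaxation and two tools for supermodular functions. Section 3 constructs hubs, and Section 4 uses them to modify a solution. Section 5 proves the proximity theorems. Section 6 contains the additive bound, examples and the converse. Section 7 presents the algorithm. The rest of this section fixes terminology.

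Let $n=|V|\ge2$ and $d,k\ge1$. The letters $X,Y$ denote nonempty proper subsets of $V$, and $\bar X=V-X$. Edge sets are multisets whose members are regarded as distinct. Loops are allowed. They are never useful in a solution, so their costs may be chosen to keep the rank low. A set *spans* an edge if it contains both ends. For an edge set $F$,

- $\rho_F(X)$ is the number of edges entering $X$;
- $h_F(X)$ is the number of edges with head in $X$;
- $t_F(X)$ is the number of edges with tail **outside** $X$.

Thus $h_F(X)-\rho_F(X)$ counts the edges spanned by $X$, and $t_F(X)-\rho_F(X)$ counts those spanned by $\bar X$.

A *demand function* $p$ takes values in $\mathbb Z\cup\{-\infty\}$, is at most $k$, and satisfies
$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)\quad\text{whenever }X\cap Y\ne\emptyset,\ X\cup Y\ne V.$$
Subtracting a nonnegative integral submodular function, such as $\rho_F$, $h_F$ or $t_F$, gives another demand function. $F$ is a *cover* of $p$ if $\rho_F\ge p$. If $D$ has edge-connectivity $\lambda$, the augmentation problem asks for a cheapest cover of $\lambda+k-\rho_D$.

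Unless stated otherwise, $c$ has rank at most $d$. A square matrix with a repeated row or column is singular, so we may allow repetitions when forming submatrices of $c$. Reversing all edges and complementing all sets interchanges heads and tails. We use this symmetry freely.

## 2 Basic notions

### 2.1 Precovers

$F$ is a *precover* of $p$ if $h_F\ge p$ and $t_F\ge p$. Every cover is a precover. Whether $F$ is a precover depends only on its *degrees*, the in-degree and out-degree of each vertex.

The following is a standard consequence of the theorem that a crossing supermodular function defines an integral base polyhedron [10]; see also [9].

**Fact 2.1** *Let $q$ be a demand function, $E$ an edge set and $\gamma$ an integer. The subsets $E'\subseteq E$ of size $\gamma$ with $h_{E'}\ge q$, if there are any, are the bases of a matroid. The convex hull of their incidence vectors is $\{x\in[0,1]^E: x(E)=\gamma,\ h_x\ge q\}$. The same holds with $t$ in place of $h$.*

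We also use two theorems on matroids. For bases $B,B'$ there is a bijection $\varphi:B\to B'$ such that every $B-e+\varphi(e)$ is a base (Brualdi [3]). A vector in the base polytopes of two matroids is a convex combination of common bases (Edmonds [5]).

Given a cover $F$, call $X$ *tight* if $\rho_F(X)=p(X)$. Two tight sets entered by the same edge intersect and do not exhaust $V$. Hence their union and intersection are tight.

### 2.2 Joining tails to heads

Let $T,H$ be multisets of vertices of equal size. To *join* $T$ to $H$ is to choose an edge set whose tails are $T$ and whose heads are $H$. The case $m=1$ of the next lemma is Frank's theorem [8]. We include its proof.

**Lemma 2.2** *Let $q$ be a demand function and $|T_j|=|H_j|$ for $j=1,\dots,m$. Suppose that every $X$ satisfies*
$$\sum_j\min\{|H_j\cap X|,\ |T_j-X|\}\ge q(X).$$
*Then each $T_j$ can be joined to $H_j$ so that the edges together cover $q$.*

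**Proof:** First let $m=1$ and induct on $\gamma=|H|$, the case $\gamma=0$ being trivial. Fix $v\in H$. Call a set $Y\ni v$ *dangerous* if $|H\cap Y|=q(Y)$ (first kind) or $|T\cap Y|=q(\bar Y)$ (second kind). If some $u\in T$ is in no dangerous set, we take the edge $uv$ and apply induction to $T-u$, $H-v$ and $q-\rho_{uv}$.

No dangerous set contains all of $T$. Indeed the first kind has $|T-Y|\ge q(Y)\ge1$, and the second has $|T\cap Y|\le|H-Y|<\gamma$. So it suffices to show that the union of two dangerous sets $Y,Y'$, neither containing the other, is dangerous.

If $Y$ is of the first kind and $Y'$ of the second, supermodularity for $Y$ and $\bar Y'$ gives
$$|H\cap Y|+|T\cap Y'|\le|H\cap(Y-Y')|+|T\cap(Y'-Y)|.$$
This contradicts $v\in Y\cap Y'$. So they are of the same kind, and supermodularity makes their union dangerous unless it is $V$. In that event the first kind gives
$$\gamma\ge|T-Y|+|T-Y'|\ge|H\cap Y|+|H\cap Y'|>\gamma,$$
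and the second gives
$$\gamma>|H-Y|+|H-Y'|\ge|T\cap Y|+|T\cap Y'|\ge\gamma.$$
Both are impossible.

Now let $m>1$. Consider a star with edges from $T_j$ to a new vertex $s$ and from $s$ to $H_j$. The $j$th term of the sum is the smaller of the in-degrees of $X$ and $X+s$ in this star, so it is submodular. Apply the case $m=1$ to $T_m,H_m$ and to $q$ minus the other terms. Then subtract the in-degree function of the resulting edges from $q$, and induct on $m$. □

### 2.3 Small certificates

The next lemma exploits the upper bound $k$ on the demands.

**Lemma 2.3** *Let $q$ be a demand function. Let $H,T$ be multisets of at least $2k+1$ vertices each, with $|H\cap X|+|T-X|\ge q(X)$ for all $X$. Then the same inequalities hold for some $H'\subseteq H$ and $T'\subseteq T$ with at most $3k+1$ members each.*

**Proof:** Fix $H_0\subseteq H$ and $T_0\subseteq T$ of size $2k+1$. Take a minimal pair $H',T'$ that satisfies the inequalities and has $H_0\subseteq H'\subseteq H$ and $T_0\subseteq T'\subseteq T$. Call $X$ *critical* if its inequality for $H',T'$ is an equation.

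A critical set contains at most $k$ members of $H'$ and misses at most $k$ members of $T'$. So any two critical sets share a member of $T_0$ and miss a common member of $H_0$. Hence the critical sets are closed under union and intersection.

By minimality each member of $H'-H_0$ lies in a critical set, and so in the largest one. Thus $|H'-H_0|\le k$. Likewise the smallest critical set misses all of $T'-T_0$, so $|T'-T_0|\le k$. □

**Corollary 2.4** *Let $q$ be a demand function, $h_E\ge q$ and $x\in V$. There is a set $E_x\subseteq E$ of at most $3k+1$ edges with $h_{E_x}(X)\ge q(X)$ for all $X\ni x$. In particular, the sets $X\ni x$ with $h_E(X)=q(X)$ together contain the heads of at most $3k+1$ edges of $E$.*

**Proof:** If $|E|\le3k+1$ take $E_x=E$. Otherwise apply the lemma to the heads of $E$ and to $2k+1$ copies of $x$. If $x\in X$ and $h_E(X)=q(X)$, then every edge of $E$ with head in $X$ must belong to $E_x$. □

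## 3 Hubs

A *hub* is a set of finite-cost edges $u_iv_i$, with a *price* $\sigma_i$ on each tail and a price $\pi_i$ on each head, such that
$$c(u_iv_j)\le\sigma_i+\pi_j\quad\text{for all }i,j,\text{ with equality when }i=j.$$
Prices may be negative. The tails of a hub can be rejoined to its heads in any way without increasing the cost. A subset of a hub is a hub.

**Lemma 3.1** *For all $d$ and $M$, every sufficiently large set of finite-cost edges contains a hub of $M$ edges. The required size depends only on $d$ and $M$.*

**Proof:** Number the edges and write $c_{ij}=c(u_iv_j)$. We apply Ramsey's theorem a bounded number of times, each time passing to a long subsequence and renumbering it $1,\dots,N$.

We can assume that finiteness of an off-diagonal entry depends only on its side of the diagonal. If one side were infinite the matrix would be nonsingular. So all entries are finite.

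We can assume that $c_{ij}+c_{i'j'}-c_{ij'}-c_{i'j}$ has the same sign for all $i<i'<j<j'$. Consider rows $1,\dots,d+1$ and columns $d+2,\dots,2d+2$. A negative sign makes the order-preserving assignment the only optimum, since any inversion can be removed at a profit. A positive sign does the same for the order-reversing assignment. So the sign is zero, and $c_{ij}=(c_{iN}-c_{1N})+c_{1j}$ for $1<i<j<N$. Arguing likewise below the diagonal and dropping end indices, we obtain
$$c_{ij}=a_i+b_j\quad(i<j),\qquad c_{ij}=a'_i+b'_j\quad(i>j).$$

We can assume that the signs of $c_{ii}-a_i-b_i$ and of $c_{ii}-a'_i-b'_i$ do not depend on $i$. Reversing the order of the indices interchanges these two quantities. So we can assume that either the first is nonnegative or both are negative.

Subtract $a_i$ from row $i$ and $b_j$ from column $j$. This affects neither the rank nor the existence of prices. Now $c_{ij}=0$ for $i<j$, and $c_{ij}=\alpha_i+\beta_j$ for $i>j$, where $\alpha=a'-a$ and $\beta=b'-b$.

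*Case 1. $c_{ii}\ge0$ for all $i$.*

We can assume that the entries below the diagonal all have the same sign. Suppose it is positive. Then rows $1,3,\dots,2d+1$ and columns $2,4,\dots,2d+2$ form a matrix that is zero on and above its diagonal and positive below it. This matrix is nonsingular, a contradiction. So no off-diagonal entry is positive, and the prices $\sigma_i=0$, $\pi_j=c_{jj}$ give a hub.

*Case 2. $c_{ii}<0$ and $c_{ii}<\alpha_i+\beta_i$ for all $i$.*

Put $U_i=-c_{ii}$, $P_i=\alpha_i+U_i$ and $L_i=\beta_i+U_i$. Then $0<U_i<P_i+L_i$.

Consider a cyclic permutation of two or more indices. The amount by which its cost exceeds that of the identity is a sum with one term for each index $i$. The term is $P_i$ at a local maximum of the cycle and $L_i$ at a local minimum. It is $U_i>0$ where the cycle passes upward, and $P_i+L_i-U_i>0$ where it passes downward.

We can assume that $L_j+P_i$ has the same sign for all $j<i$. Suppose it is positive. Pairing each local minimum with the next local maximum shows that every cycle has positive excess. The matrix is then nonsingular, a contradiction. So $L_j+P_i\le0$ for $j<i$.

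Set $\sigma_i=-(U_1+\dots+U_i)$ and $\pi_j=U_1+\dots+U_{j-1}$. Then $\sigma_i+\pi_i=c_{ii}$, and $\sigma_i+\pi_j\ge0=c_{ij}$ for $i<j$. For $i>j$,
$$c_{ij}-\sigma_i-\pi_j=L_j+P_i+\sum_{j<l<i}U_l\le\sum_{j\le l<i}(L_l+P_{l+1})\le0.\qquad\square$$

## 4 Exchanges

Throughout this section $F$ is a finite-cost cover of a demand function $p$. An *exchange* of length $\ell$ consists of distinct *old edges* $f^1,\dots,f^\ell$ of $F$ and finite-cost *new edges* $g^1,\dots,g^\ell$. Superscripts are read modulo $\ell$. Its *weight* is $\sum_s(c(g^s)-c(f^s))$. Exchanges are *disjoint* if they share no old edge.

Replacing the old edges by the new ones need not give a cover, even when it gives a precover. The danger is that a set spans an edge that ought to enter it. Given many disjoint exchanges, we avoid this by placing the old edges in hubs and taking the two ends of a new edge from different exchanges.

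### 4.1 Selecting exchanges

A *head guard* of $f\in F$ is a tight set that is entered by $f$ and spans an edge of $F$. A *tail guard* of $f$ is a tight set that is entered by $f$ and whose complement spans an edge of $F$. We write $f_i^s,g_i^s$ for the edges of exchange $i$.

**Lemma 4.1** *There is a number $N=N(d,k)$ with the following property. Suppose we are given $N$ disjoint exchanges of length at most $2d$, and for each old edge at most one head guard and at most one tail guard. Then there are a set $I$ of $2\ell$ of these exchanges, all of the same length $\ell$, and disjoint hubs $Q_1,\dots,Q_m\subseteq F$ with $m\ge\ell$, that satisfy (a)–(d). Here*
$$Q=\bigcup_jQ_j,\qquad q=p-\rho_{F-Q},\qquad R=Q-\{f_i^s:i\in I,\ s\le\ell\},\qquad R_i=R\cup\{f_i^1,\dots,f_i^\ell\}.$$

*(a) For each $s$, the edges $f_i^s$, $i\in I$, belong to $Q_s$, and the edges $g_i^s$, $i\in I$, form a hub.*

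*(b) In the exchanges of $I$, each given head guard spans an edge of $Q$, and so does the complement of each given tail guard.*

*(c) For every nonempty proper subset $Z$ of $\{1,\dots,m\}$ and every $X$,*
$$\sum_{j\notin Z}h_{R\cap Q_j}(X)+\sum_{j\in Z}t_{R\cap Q_j}(X)\ge q(X).$$

*(d) Let $i\in I$. If $X$ contains the tail of some $g_i^s$ then $h_{R_i}(X)\ge q(X)$. If $X$ misses the head of some $g_i^s$ then $t_{R_i}(X)\ge q(X)$.*

**Proof:** We discard exchanges in four steps. Each step retains any desired number of them, provided it starts with enough. Begin by keeping only those of the most frequent length $\ell$.

*Step 1.* Fix $s$ and consider the exchanges in which $f_i^s$ has a given head guard $X_i$. Give as many of them as possible distinct *representatives*, the representative of $i$ being an edge of $F$ spanned by $X_i$. Let $W$ be the set of representatives.

If $i$ gets none, all edges of $F$ spanned by $X_i$ lie in $W$. So $X_i$ contains the head of an edge of $W$, and
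$$h_{F-W}(X_i)=\rho_{F-W}(X_i)=(p-\rho_W)(X_i).$$
By Corollary 2.4 these sets contain the heads of at most $(3k+1)|W|$ edges of $F-W$. Each $X_i$ contains the head of $f_i^s$, and $f_i^s\in F-W$ with at most $|W|$ exceptions. So at most $(3k+2)|W|$ of these exchanges lack a representative. Discarding them leaves at least a fraction $1/(3k+3)$ of all exchanges. Do this for each $s$, and symmetrically for tail guards.

*Step 2.* Let $E_i$ consist of the old edges and the representatives of exchange $i$. It has at most $3\ell$ edges, and each edge lies in at most $2\ell+1$ such sets. So we can keep a constant fraction of the exchanges whose sets $E_i$ are pairwise disjoint and of the same size $m$.

List each $E_i$ starting with $f_i^1,\dots,f_i^\ell$. After $m+\ell$ applications of Lemma 3.1, the $j$th edges of the remaining lists form a hub $Q_j$ for each $j$, and the edges $g_i^s$ form a hub for each $s$. We keep at least $2k+1$ exchanges. This gives (a) and (b).

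The hubs are now fixed, and $Q$ covers $q$. The remaining steps shrink only the set of candidates for $I$.

*Step 3.* The inequalities of (c) hold with $Q$ in place of $R$, since every edge of $Q$ entering $X$ is counted. For each $Z$, Lemma 2.3 shows that at most $6k+2$ edges suffice to satisfy them. Discard every candidate $i$ for which $E_i$ contains one of these edges. This loses at most $2^m(6k+2)$ candidates and gives (c).

*Step 4.* For each candidate $i$, apply Corollary 2.4 to $Q$, $q$ and the tail of each $g_i^s$. Apply the symmetric statement to the head of each $g_i^s$. We get a set $K_i\subseteq Q$ of at most $\Delta=2\ell(3k+1)$ edges such that (d) holds with $K_i$ in place of $R_i$.

Draw an arrow from $i$ to every other candidate $i'$ for which $E_{i'}$ meets $K_i$. Out-degrees are at most $\Delta$, so the underlying graph is $(2\Delta+1)$-colorable. Let $I$ consist of $2\ell$ candidates of one color. Then $K_i\subseteq R_i$ for each $i\in I$, which gives (d). □

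We will combine (b) with the following observation, which holds because $q\le\rho_Q\le h_Q$:

$$\text{If }h_Q(X)=q(X),\text{ then }X\text{ is tight and spans no edge of }Q.\tag{1}$$

### 4.2 Mixing exchanges

Keep the notation of Lemma 4.1 and number the exchanges of $I$ as $1,\dots,2\ell$. Put $\tau(s)=\ell+s$ for $2\le s\le\ell$, and let $\tau(1)$ be either $\ell+1$ or $1$. For $s=1,\dots,\ell$ define two edges:

- $\hat g_s$ has the tail of $g^s_{\tau(s)}$ and the head of $g^s_s$;
- $\hat f_s$ has the tail of $f^s_{\tau(s-1)}$ and the head of $f^s_s$, where $\tau(0)=\tau(\ell)$.

Call $\hat g_s$ *mixed* if $\tau(s)\ne s$. Each of these edges takes both its ends from one hub. Its *price* is the sum of the prices of those ends, and is at least its cost.

Shift the numbering of $I$ cyclically through its $2\ell$ positions. The average price of $\hat g_s$ is the average of $c(g_i^s)$ over $i\in I$, and similarly for $\hat f_s$. So we can choose the numbering to make

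$$\sum_s\operatorname{price}(\hat g_s)-\sum_s\operatorname{price}(\hat f_s)\le\text{the average weight of the exchanges of }I.\tag{2}$$

**Lemma 4.2** *Let $S\subseteq\{\hat f_1,\dots,\hat f_\ell\}$ and $G\subseteq\{\hat g_1,\dots,\hat g_\ell\}$. Remove the ends of the edges of $S$ from the hubs, and let $H$ and $T$ be the remaining heads and tails of $Q$. Suppose that*

*(i) $|H\cap X|+\rho_G(X)\ge q(X)$ whenever $X$ spans no mixed edge of $G$;*

*(ii) $|T-X|+\rho_G(X)\ge q(X)$ whenever $\bar X$ spans no mixed edge of $G$.*

*Then $T$ can be joined to $H$ so that these edges, with $G$ and $F-Q$, form a cover of $p$ of cost at most $c(F)+\operatorname{price}(G)-\operatorname{price}(S)$.*

**Proof:** We first show that (i) and (ii) hold for every $X$. Suppose $X$ spans a mixed edge $\hat g_s$. Then it contains the tail of $g^s_{\ell+s}$. Heads were removed only from old edges of exchanges $1,\dots,\ell$, so $H$ includes all heads of $R_{\ell+s}$. By (d), $|H\cap X|\ge q(X)$.

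Suppose $\bar X$ spans a mixed edge $\hat g_s$. Then $X$ misses the head of $g^s_s$. Since $s$ is not a value of $\tau$, $T$ includes all tails of $R_s$. By (d), $|T-X|\ge q(X)$.

Let $H_j,T_j$ be the remaining ends of $Q_j$. They have equal size. We claim that
$$\sum_j\min\{|H_j\cap X|,\ |T_j-X|\}\ge q(X)-\rho_G(X).$$
Let $Z$ be the set of indices at which the second argument is the smaller. The claim follows from (i) if $Z$ is empty, from (ii) if $Z$ contains every index, and from (c) otherwise.

Lemma 2.2 now joins each $T_j$ to $H_j$ so as to cover $q-\rho_G$. These edges cost at most the total price of their ends, which is $c(Q)-\operatorname{price}(S)$. □

## 5 Proximity theorems

Let $r=r(d,k)=(4d+2)(N+6k+2)$, with $N$ from Lemma 4.1. The first theorem of this section lets us find the degrees of an optimum cover. The second lets us find its edges.

### 5.1 Optimum covers and optimum precovers

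Let $F$ be a finite-cost cover and $f=uv\in F$. A vertex $y$ *can replace the head* of $f$ if no set $X$ with $h_F(X)=p(X)$ contains $v$ but not $y$. A vertex $x$ *can replace the tail* of $f$ if no set $X$ with $t_F(X)=p(X)$ contains $x$ but not $u$. An exchange is *legal* if, for each $s$, the head of $g^s$ can replace the head of $f^s$, and the tail of $g^s$ can replace the tail of $f^{s+1}$.

**Lemma 5.1** *Let $F_0\subseteq F$. Suppose some precover $A\supseteq F_0$ has $|A|=|F|$ and $c(A)<c(F)$. Then there is a legal exchange of negative weight and length at most $d$ whose old edges lie in $F-F_0$.*

**Proof:** Form a complete digraph, with loops, whose nodes are the edges of $F-F_0$. Give the arc $(f',f)$ the weight
$$w(f',f)=\min c(xy)-c(f),$$
the minimum being over all $x$ that can replace the tail of $f'$ and all $y$ that can replace the head of $f$.

Fact 2.1 and Brualdi's theorem give bijections $\varphi,\psi:F-F_0\to A-F_0$ such that the head of $\varphi(f)$ can replace the head of $f$, and the tail of $\psi(f)$ can replace the tail of $f$. The arcs $(f',f)$ with $\psi(f')=\varphi(f)$ form a permutation of weight at most $c(A)-c(F)<0$. So there is a negative cycle.

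Choose a negative cycle of least length $\ell$ and, subject to that, of least weight $\omega$. Write its arcs as $(f^{s+1},f^s)$, and let $g^s=x_sy_s$ attain the minimum for this arc. This defines a legal exchange of weight $\omega$.

Every other permutation of $f^1,\dots,f^\ell$ has weight greater than $\omega$. This is clear if all its cycles are shorter than $\ell$. Suppose a second $\ell$-cycle had weight $\omega$. One of its arcs closes a shorter cycle with a path of the first cycle. The remaining arcs of the two cycles decompose into cycles, at most one of which has length $\ell$. Hence $2\omega\ge\omega$, a contradiction.

Finally, $c(x_sy_{s'})-c(f^{s'})\ge w(f^{s+1},f^{s'})$, with equality for $s=s'$. So the matrix $(c(x_sy_{s'}))$ is nonsingular, and $\ell\le d$. □

**Theorem 5.2** *Let $c$ have rank at most $d$, and let $F$ be a cheapest cover, of finite cost, of a demand function $p\le k$. There is a set $F_0\subseteq F$ of at most $r$ edges such that $F$ is cheapest among the precovers of size $|F|$ that contain $F_0$.*

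**Proof:** Take a maximal collection of disjoint legal exchanges of negative weight and length at most $d$. Let $F_0$ consist of their old edges. If there are fewer than $N$ exchanges, Lemma 5.1 completes the proof. We assume there are at least $N$ and construct a cheaper cover.

If some tight set is entered by $f_i^s$ and misses the head of $g_i^s$, let $X_i^s$ be the smallest such set. Legality gives $h_F(X_i^s)>p(X_i^s)=\rho_F(X_i^s)$, so $X_i^s$ is a head guard of $f_i^s$. Symmetrically, the largest tight set that is entered by $f_i^{s+1}$ and contains the tail of $g_i^s$, if there is one, is a tail guard of $f_i^{s+1}$. Apply Lemma 4.1 with these guards.

*Claim:* For $i\in I$, replacing the head of $f_i^s$ by the head of $g_i^s$ preserves $h_Q\ge q$. Replacing the tail of $f_i^{s+1}$ by the tail of $g_i^s$ preserves $t_Q\ge q$.

A set $X$ violating the first assertion has $h_Q(X)=q(X)$, contains the head of $f_i^s$ and misses the head of $g_i^s$. By (1) it is tight and spans no edge of $Q$. In particular $f_i^s$ enters it, so $X\supseteq X_i^s$. This contradicts (b). The second assertion is symmetric, and the claim follows.

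Use Section 4.2 with $\tau(1)=\ell+1$, so that every $\hat g_s$ is mixed. Let $\hat F=\{\hat f_1,\dots,\hat f_\ell\}$ and $\hat G=\{\hat g_1,\dots,\hat g_\ell\}$. By Fact 2.1, the $\ell$-subsets $E'$ of $\hat F\cup\hat G$ with $h_Q-h_{\hat F}+h_{E'}\ge q$ are the bases of a matroid. The corresponding condition on tails defines a second matroid.

By the claim, each $\hat F-\hat f_s+\hat g_s$ is a base of the first matroid, and each $\hat F-\hat f_{s+1}+\hat g_s$ is a base of the second. So the vector equal to $1-1/\ell$ on $\hat F$ and to $1/\ell$ on $\hat G$ lies in both base polytopes. By (2) its price is less than that of $\hat F$. Edmonds' theorem gives a common base $(\hat F-S)\cup G$, with $S\subseteq\hat F$ and $G\subseteq\hat G$, such that $\operatorname{price}(G)<\operatorname{price}(S)$.

In the notation of Lemma 4.2, being a base of the first matroid means $|H\cap X|+h_G(X)\ge q(X)$. If $X$ spans no edge of $G$ then $h_G(X)=\rho_G(X)$. This proves (i), and (ii) is symmetric. Lemma 4.2 gives a cover cheaper than $F$. □

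### 5.2 Repairing one missing edge

**Theorem 5.3** *Let $c$ have rank at most $d$, and let $p\le k$ be a demand function. Let $A$ be cheapest among the edge sets with its degrees, and suppose $A+e$ covers $p$ for some edge $e$ of any cost. Suppose $p$ has a finite-cost cover $F$ with the same degrees as $A$. Then $p$ has a cover $F'$ with these degrees such that $c(F')\le c(F)$ and $|F'-A|\le r$.*

**Proof:** Among the covers with these degrees and cost at most $c(F)$, choose one that shares the most edges with $A$, and call it $F$. Delete the common edges from $A$ and $F$, and subtract their in-degree function from $p$. The hypotheses still hold. We assume $|F|>r$ and construct a cover with the same degrees and no greater cost that contains an edge of $A$. This contradicts the choice of $F$.

Call $a\in A$ *bad* if some tight set, or the complement of one, spans $a$ but no edge of $F$. A tight set $X$ of this kind has
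$$\rho_A(X)<h_A(X)=h_F(X)=p(X),$$
so it contains the head of $e$. By Corollary 2.4 such sets contain the heads of at most $3k+1$ edges of $A$. Complements are symmetric, so at most $6k+2$ edges are bad.

By duality for the transportation problem there are reduced costs $c(uv)-y(u)-z(v)$ that are zero on $A$ and nonnegative for all tails $u$ and heads $v$ of $A$. Call an exchange *closed* if each $g^s$ has reduced cost zero, the same head as $f^s$, and the same tail as $f^{s+1}$. The potentials cancel, so a closed exchange has nonpositive weight.

*Claim:* There are $N$ disjoint closed exchanges of length at most $2d$ in which $g^1$ belongs to $A$ and is not bad.

Since $A$ and $F$ have the same degrees, they decompose into cyclic sequences of pairs $(f_j,a_j)\in F\times A$, where $a_j$ has the head of $f_j$ and the tail of $f_{j+1}$. A sequence of at most $2d$ pairs is a closed exchange, and we count it as one *piece*. From each longer sequence cut as many disjoint pieces of $2d+1$ consecutive pairs as possible. There are at least $|F|/(4d+2)$ pieces, so at least $N$ contain no bad edge.

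Consider a cut piece $(f_0,a_0),\dots,(f_{2d},a_{2d})$. The tails and heads of $a_0,a_2,\dots,a_{2d}$ define a nonnegative matrix of reduced costs, of order $d+1$, with zero diagonal. It is singular, so it has a second zero assignment, which uses an entry above the diagonal. Thus for some even $i<j$, the edge $g$ from the tail of $a_i$ to the head of $a_j$ has reduced cost zero. The old edges $f_{i+1},\dots,f_j$ and the new edges $a_{i+1},\dots,a_{j-1},g$ form a closed exchange. Since $j\ge i+2$, its first new edge is in $A$. This proves the claim.

For each of these exchanges take the smallest tight set that is entered by $f_i^1$ and spans $g_i^1$, if there is one. It is a head guard because $g_i^1$ is not bad. Likewise the largest tight set that is entered by $f_i^2$ and whose complement spans $g_i^1$, if there is one, is a tail guard. Apply Lemma 4.1 with these guards.

Use Section 4.2 with $\tau(1)=1$. Then $\hat g_1=g_1^1$ is an edge $a$ of $A$, and every other $\hat g_s$ is mixed. In Lemma 4.2 let $S$ consist of all the $\hat f_s$, and $G$ of all the $\hat g_s$. These two sets have the same degrees, because the exchanges are closed.

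To verify (i), let $X$ span no mixed edge of $G$. If $X$ does not span $a$, then $|H\cap X|+\rho_G(X)=h_Q(X)\ge q(X)$. If it spans $a$, the left side is $h_Q(X)-1$, so we must exclude $h_Q(X)=q(X)$. In that event (1) shows that $X$ is tight and spans no edge of $Q$. It contains the head of $f_1^1$, so $f_1^1$ enters it. Hence it contains the given head guard of $f_1^1$, contradicting (b). Condition (ii) is symmetric.

Lemma 4.2 gives a cover that has the same degrees and contains $a$. By (2) it costs at most $c(F)$. □

## 6 Related results

### 6.1 Distance from the lower bound

Let $OPT$ be the least cost of a cover and $\Phi$ the least cost of a precover. These can differ. Take the digraph with two edges $b_1w_1$ and $w_2b_2$, and require new edges, of unit cost, to join $\{b_1,b_2\}$ and $\{w_1,w_2\}$. For strong connectivity $\Phi=2$ and $OPT=3$; compare [12].

**Corollary 6.1** *Let $c$ have rank at most $d$, and let $p\le k$ be a demand function with a finite-cost cover. If $C$ is the largest finite edge cost, then $\Phi\le OPT\le\Phi+r(d+1,k)\,C$.*

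**Proof:** Let $A$ be a precover of cost $\Phi$. Lower the cost of one loop to zero. This raises the rank by at most one and leaves $OPT$ unchanged. Pad a cheapest cover with copies of the loop until it has at least $|A|+r(d+1,k)$ edges, and obtain $F_0$ from Theorem 5.2. Then $A+F_0$, padded to the same size, is a precover containing $F_0$. So $OPT\le\Phi+c(F_0)$. □

### 6.2 Costs of bounded rank

**Lemma 6.2** *Let $c$ and $c'$ have ranks $d$ and $d'$. Their entrywise minimum has rank at most $d+d'$. The rank of $c+c'$ is bounded by a function of $d$ and $d'$.*

**Proof:** Take a nonsingular submatrix, with its optimum on the diagonal. For the minimum (see also [4]), the diagonal entries supplied by $c$ index a nonsingular submatrix of $c$, and likewise for $c'$. For the sum, if the order is large, two applications of Lemma 3.1 give two diagonal edges that form a hub for both $c$ and $c'$. Swapping their heads contradicts uniqueness. □

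A *restriction* is a matrix with entries $0$ (allowed) and $\infty$ (forbidden). A nonsingular restriction describes a bipartite graph with a unique perfect matching. So it can be ordered to have zero diagonal and only $\infty$ below the diagonal.

Consequently, allowing exactly the nonzero entries of a matrix of linear rank $d$, over any field, gives tropical rank at most $d$. For a partition, number the blocks and let entry $uv$ be the difference of the block numbers of $u$ and $v$. This gives rank at most two. Also, a restriction with no forbidden $s\times s$ submatrix has rank less than $2s$.

By Lemma 6.2 any fixed number of these restrictions can be imposed together, on top of any costs of bounded rank.

### 6.3 Unbounded rank

Call a class $\mathcal C$ of rectangular cost matrices *hereditary* if it is closed under permuting, deleting and repeating rows, and likewise columns. The *$\mathcal C$-problem* is minimum-cost augmentation where $c$ is a member of $\mathcal C$ plus nonnegative vertex costs.

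**Theorem 6.3** *Let $\mathcal C$ be hereditary.*

*(i) If $\mathcal C$ has bounded rank, the $\mathcal C$-problem is polynomial for each fixed increment.*

*(ii) If for every $M$ a nonsingular member of order $M$ can be constructed in time polynomial in $M$, the $\mathcal C$-problem is NP-hard, even for strong connectivity.*

*(iii) If $\mathcal C$ consists of restrictions, the hypothesis of (i) or of (ii) holds.*

**Proof:** (i) Adding vertex costs does not increase the rank. Apply Theorem 7.1 below.

(ii) Let $G$ be an instance of the directed Hamiltonian cycle problem, with $\nu\ge2$ vertices, none isolated, and edges $1,\dots,m$. Take a nonsingular member of order $m+2$, with its optimum on the diagonal.

Subtract each diagonal entry from its column. Every cycle of off-diagonal entries is now positive, and remains nonnegative after a small $\varepsilon>0$ is subtracted from each of its entries. Shortest-path potentials therefore give row and column constants that make all diagonal entries equal to some $\mu$ and all other entries larger. By raising $\mu$ we can assume that the total constant added to each row and column is positive.

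For each edge $i$ of $G$ create vertices $x_i,y_i$, representing its tail and head. Form $D$ by joining the representatives of each vertex of $G$ in a directed cycle. Give $x_i$ row $i$ and column $m+1$. Give $y_i$ row $m+2$ and column $i$. The edges $x_iy_i$ cost $\mu$, and all others cost more.

Making $D$ strongly connected takes at least $\nu$ edges. So it can be done at cost $\nu\mu$ exactly when $G$ is Hamiltonian.

(iii) If the rank is unbounded, $\mathcal C$ has arbitrarily large members with zero diagonal and $\infty$ below it. By Ramsey's theorem the entries above the diagonal can be taken to be all $0$ or all $\infty$. One of these two explicit patterns therefore occurs in every order. □

## 7 Polynomial algorithm

We assume an oracle that, given an edge set $F$ and nonnegative rational vertex weights $z,z'$, finds a set $X$ maximizing
$$p(X)-\rho_F(X)-z(X)-z'(\bar X).$$
For edge-connectivity augmentation the oracle is implemented by minimum cut computations. For a finite-valued $p$ that can be evaluated, it is implemented by submodular minimization over the sets containing $u$ and missing $v$, for each pair $u,v$.

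The oracle tests whether an edge set is a cover. It also separates over the polytopes of Fact 2.1. So by Edmonds' theorem and the ellipsoid method, a cheapest precover of a given polynomial size that contains a given set $F_0$ can be found in polynomial time.

### 7.1 Making the degrees unique

No cover needs more than $k$ copies of an edge. So we consider only edge sets with fewer than $\Gamma=kn^2+1$ edges. Scale the finite costs to integers, let $V=\{1,\dots,n\}$, and replace $c(uv)$ by
$$\Gamma^{2n}c(uv)+\Gamma^{u-1}+\Gamma^{n+v-1}.$$
The rank is unchanged. The last $2n$ base-$\Gamma$ digits of the new cost of an edge set are its degrees, and the other digits give its old cost. Hence a cheapest cover for the new costs is cheapest for the old ones. Also, edge sets of equal finite cost now have equal degrees.

### 7.2 The search

For each $\gamma<\Gamma$ and each set $F_0$ of at most $r$ finite-cost edges, perform the following trial.

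*Step 1.* Find a cheapest finite-cost precover $F_0+A$ of size $\gamma$. If there is none, abandon the trial.

*Step 2.* Let $B$ consist of $k$ copies of a directed cycle through $V$, whatever its cost. Then $F_0+A+B$ covers $p$.

*Step 3.* Delete the edges of $B$ one at a time. After each deletion, examine all $A'$ that have the same degrees and cost as $A$ and satisfy $|A'-A|\le r$. Replace $A$ by one for which $F_0+A'+B$ covers $p$. If there is none, abandon the trial.

A completed trial ends with a cover $F_0+A$. Output the cheapest of these. If no trial is completed, report that there is no finite-cost cover.

**Theorem 7.1** *Fix $d$ and $k$. For nonnegative, possibly infinite, costs of tropical rank at most $d$, a cheapest multiset of edges that raises the edge-connectivity of a digraph by at least $k$ can be found in polynomial time. The same holds for covering any demand function $p\le k$ that is given by the oracle above.*

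**Proof:** There are $n^{O(r)}$ trials. Each has $kn$ deletions, with $n^{O(r)}$ tests per deletion. So the time is polynomial.

Let $F$ be a cheapest cover for the new costs, and assume its cost is finite. Consider the trial with $\gamma=|F|$ and the set $F_0$ of Theorem 5.2. Step 1 finds a set $A$ with the same cost as $F-F_0$, and hence with the same degrees. Any edge set with these degrees extends $F_0$ to a precover, so $A$ is cheapest among them. Step 3 preserves these properties.

Suppose Step 3 has just deleted an edge $e$, leaving $B$. The demand function $p-\rho_{F_0}-\rho_B$ is covered by $A+e$ and by $F-F_0$. Theorem 5.3 shows that a suitable $A'$ exists. So the trial is completed, and it gives a cover of cost $c(F)$. □
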